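\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Avg}{Avg}

\title{On the Strongest Byzantine Attack against\\ signSGD with Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voting against the sign of the true gradient has been regarded as the strongest attack on signSGD with majority vote. We show that its long-run damage can fall short of the true worst case by a factor almost linear in the dimension $d$, and we determine that worst case. Fix the workers and the noise per coordinate, and consider strongly convex objectives with condition number $\kappa$. Sign flipping causes an excess loss of order $d$. The strongest attack causes
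\[
d^{\,2-(2+o(1))/\log_2\kappa},
\]
where $o(1)$ vanishes as $\kappa$ grows. Our bounds also give the dependence on the number of workers and of adversaries. The upper bound holds against all omniscient, colluding adversaries. The lower bound holds on a quadratic, already with one adversary, whose votes are recorded before training starts. In fact, on any quadratic, a recorded attack can reproduce the damage of any omniscient one. SGD with the coordinate-wise median suffers damage of order at most $d$ under every attack, so the additional factor is a loss of robustness caused by the sign step itself.
\end{abstract}

\section{Introduction}

A distributed training system should use little bandwidth and should survive workers that misbehave. signSGD with majority vote~\cite{BWAA18,BZAA19} addresses both needs with one device. Each worker sends one bit per coordinate, and the model moves in the direction that most workers prefer.

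Its fault tolerance was first proved for blind adversaries~\cite{BZAA19}. Akoun and Meyer~\cite{AM22} and Mengoli, Moll, Strozzi and El-Mhamdi~\cite{MMSE25} then studied omniscient, colluding adversaries. Both works take the worst case to be \emph{sign flipping}, in which every adversary votes against the true gradient, and~\cite[Theorem 3.5]{MMSE25} states that this attack does the most damage. That paper closes by asking how much robustness is lost in high dimension for reasons particular to signSGD.

Sign flipping is the best attack on a single small step. Our main contribution is to determine the best attack on a whole run, which also answers this question for strongly convex objectives. Suppose that $B=\alpha Q$ of the $Q$ workers are adversaries, that the noise has variance $\sigma^2$ per coordinate, and that the objective is $\mu$-strongly convex with condition number $\kappa$. Put
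\begin{equation}\label{eq:scales}
\Delta=\frac{\alpha^2\sigma^2d}{\mu},\qquad m=d\,\min\Big\{1,\frac{B^2}{Q}\Big\}.
\end{equation}
We prove that the worst long-run excess loss, at small step sizes, is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Algorithm & Attack & Excess loss\\
\midrule
SGD with coordinate-wise median & any & $O(\Delta)$\\
signSGD with majority vote & sign flipping & $\Theta(\Delta)$\\
signSGD with majority vote & strongest & $\Delta\,(1+m)^{1-(2+o(1))/\log_2\kappa}$\\
\bottomrule
\end{tabular}
\end{center}

Adversaries can only sway coordinates whose gradient is small, and sign flipping uses each such coordinate to raise the loss a little. Our attack instead makes these coordinates oscillate. Through the Hessian, the oscillation leads the \emph{honest} workers to push a smaller group of coordinates uphill. That group drives a still smaller one, and so on. Each stage concentrates the force by a factor of order $\kappa$ and wastes half of it. A Lyapunov function that combines many scales shows that no attack does essentially better.

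Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} contains the results and their proofs. Section~\ref{sec:compare} compares them with earlier work, and Section~\ref{sec:conclusion} concludes and lists limitations.

\section{Model}\label{sec:model}

We study Algorithm~\ref{alg}, with the notation of Table~\ref{tab}. The number $Q$ of workers is odd, so there are no ties, and $\sign(0)=1$. Scalar functions act on vectors entry by entry, and $\|\cdot\|$ is the Euclidean norm.

\begin{algorithm}[ht]
\caption{signSGD with majority vote~\cite{BZAA19}, without weight decay.}\label{alg}
\begin{algorithmic}
\Require step size $\eta>0$, initial point $x_0\in\R^d$.
\For{$k=0,\dots,K-1$}
\State each honest worker sends the sign of a stochastic gradient at $x_k$
\State each adversary sends a vector in $\{-1,1\}^d$
\State $x_{k+1}\gets x_k-\eta\sign(O_k)$, where $O_k$ is the sum of the $Q$ messages
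\EndFor
\end{algorithmic}
\end{algorithm}

\begin{table}[ht]
\centering\small
\caption{Key notation.}\label{tab}
\begin{tabular}{ll}
\toprule
$f,\ g,\ g_k$ & Objective, its gradient, and $g(x_k)$.\\
$M,\ B,\ \alpha$ & Numbers of honest workers and adversaries; $Q=M+B$ and $\alpha=B/Q$.\\
$y_k$ & Mean vote: the expectation of $\sign(O_k)$ given the history before step $k$.\\
$\omega=\min\{1,B/\sqrt Q\}$ & Influence of the adversaries on a balanced vote; $m=d\omega^2$.\\
$w=\sigma\max\{\alpha,Q^{-1/2}\}$ & Gradient scale at which the vote becomes reliable; $\omega w=\alpha\sigma$.\\
$\Avg Z$ & The time average $\frac1K\sum_{k<K}\E Z_k$.\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}[Attacks]
An \emph{omniscient attack} chooses the $B$ adversarial messages jointly. It may use $f$, $\eta$, the whole history, the current honest gradients and its own randomness, but not future noise. \emph{Sign flipping} is the attack in which every adversary sends $-\sign(g_k)$. An attack is \emph{recorded} if all its messages are drawn before training, independently of the honest noise.
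\end{definition}

\begin{definition}[Damage]
The \emph{damage} of an attack on $f$, from a given $x_0$, is
\[
D=\limsup\ \Avg\big(f(x_k)-\min f\big).
\]
Here and below, limits of time averages are taken as $\eta\to0$ and $\eta K\to\infty$.
\end{definition}

This limit removes the effects of the initial point and of the step size. It includes the usual choice $\eta\propto K^{-1/2}$.

\section{Analysis}\label{sec:analysis}

We first describe what an attack can do in one step. We then compute the damage of sign flipping, show that attacks on quadratics can be recorded, and determine the largest possible damage.

\subsection{Assumptions}

\begin{assumption}[Curvature]\label{a:f}
The objective is $\mu$-strongly convex and its gradient is $\kappa\mu$-Lipschitz. Without loss of generality, $\min f=f(0)=0$.
\end{assumption}

\begin{assumption}[Noise]
Each honest gradient is $g_k$ plus $\mathcal N(0,\sigma^2I)$ noise, independent across workers and steps. The batch size is fixed and is absorbed into $\sigma>0$.
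\end{assumption}

\begin{assumption}[Honest Majority]
We have $1\le B\le\alpha_0Q$ for a constant $\alpha_0<1/2$.
\end{assumption}

Positive constants $c,C$, and those implied by $\asymp$, depend only on $\alpha_0$ and on the accuracy parameters $\varepsilon,\delta,n$ introduced below. Terms such as $O(\eta)$, which vanish in the limit, may depend on the whole instance.

\subsection{What an Arbitrary Attack Can Do in One Step}

Consider a coordinate whose true gradient is $u$. If all adversaries vote $-1$, the mean vote is
\[
\psi(u)=2\,\Prob\Big[\mathrm{Bin}\big(M,\Phi(u/\sigma)\big)\ge\tfrac{Q+1}2\Big]-1,
\]
where $\Phi$ is the standard normal distribution function. If all vote $+1$, it is $\psi_+(u)=-\psi(-u)$. Both functions are Lipschitz and strictly increasing. Majority is monotone in each vote, so every attack satisfies
\begin{equation}\label{eq:Y}
y_{k,i}\in Y(g_{k,i}),\qquad\text{where } Y(u)=[\psi(u),\psi_+(u)].
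\end{equation}
For a vector $g$ we write $Y(g)=\prod_iY(g_i)$. Note that $y\in Y(u)$ implies $\sign(u)\,y\ge\psi(|u|)$.

\begin{lemma}[Response of the Vote]\label{lem:resp}
\leavevmode
\begin{enumerate}
\item[(a)] For each $\delta\in(0,1)$ there is $C_\delta\ge1$ such that $\psi(u)\ge1-\delta$ for $u\ge C_\delta w$.
\item[(b)] $\psi(c\,\omega w)\le-c\,\omega$.
\item[(c)] $u\psi(u)\ge c\min\{u^2/w,u\}-C\omega^2w$ for all $u\ge0$.
\end{enumerate}
In particular, the unique zero $\tau$ of $\psi$ satisfies $\tau\asymp\alpha\sigma$.
\end{lemma}

The proof consists of binomial estimates and is given in Appendix~\ref{app}. The next lemma turns one-step inequalities into long-run bounds.

\begin{lemma}[Drift]\label{lem:drift}
Let $V\ge0$ have a Lipschitz gradient. Under every attack,
\[
\limsup\Avg\ip{\nabla V(x_k)}{y_k}\le0 .
\]
If moreover $\ip{\nabla V(x)}{y}\ge b>0$ whenever $V(x)\ge V_0$ and $y\in Y(g(x))$, then $\Avg(V-V_0)_+\to0$.
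\end{lemma}

\begin{proof}
Let $I_k=V(x_{k+1})-V(x_k)$. Its conditional mean is $-\eta\ip{\nabla V(x_k)}{y_k}+O(\eta^2)$, and summing gives the first claim. For the second, let $U_k=(V(x_k)-V_0)_+$. Then $U_{k+1}^2\le U_k^2+2U_kI_k+I_k^2$. A nonnegative function with Lipschitz gradient satisfies $\|\nabla V\|^2=O(V)$, so $I_k^2=O(\eta^2)(1+U_k)$. Hence
\[
\E U_{k+1}^2-\E U_k^2\le-2\eta b\,\E U_k+O(\eta^2)(1+\E U_k).
\]
Summing gives $\Avg U=O(\eta+1/(\eta K))$.
\end{proof}

By Lemma~\ref{lem:resp}(c), $\min_{y\in Y(g)}\ip gy\to\infty$ as $\|g\|\to\infty$. Also $\|g\|^2\ge2\mu f$. Taking $V=f$, we get a number $F_0$ such that, under every attack,
\begin{equation}\label{eq:tail}
\Avg(f-F_0)_+\to0 .
\end{equation}

\subsection{The Damage of Sign Flipping}

The majority of the signs equals the sign of the coordinate-wise median. A natural benchmark is therefore \emph{median SGD}, in which workers send real vectors and the step is $-\eta$ times their coordinate-wise median~\cite{YCRB18}.

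\begin{theorem}[Two Benchmarks]\label{thm:flip}
\leavevmode
\begin{enumerate}
\item[(a)] If $f$ has a uniformly continuous Hessian, the damage of sign flipping is at most $d\tau^2/(2\mu)\asymp\Delta$. For $f=\mu\|x\|^2/2$, the average loss converges to this value.
\item[(b)] The damage of every attack on median SGD is at most $C\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Under sign flipping, $y_{k,i}=\sign(g_{k,i})\psi(|g_{k,i}|)$. Let $\Psi(u)=\int_0^{|u|}\psi$, which is bounded below. Since $\psi(0)<0$, it is the sum of the concave function $\psi(0)|u|$ and a function with Lipschitz derivative. Therefore
\[
\Psi(u+v)\le\Psi(u)+\sign(u)\psi(|u|)\,v+O(v^2).
\]
We have $g_{k+1}-g_k=-\eta\nabla^2f(x_k)\sign(O_k)+o(\eta)$ uniformly. So the conditional mean increment of $\sum_i\Psi(g_{k,i})$ is at most
\[
-\eta\,y_k^\top\nabla^2f(x_k)\,y_k+o(\eta)\le-\eta\mu\|y_k\|^2+o(\eta).
\]
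Thus $\Avg\|y_k\|^2\to0$. For each $\delta>0$, the expected fraction of steps at which some $|g_{k,i}|$ differs from $\tau$ by more than $\delta$ therefore tends to zero. Both claims follow from~\eqref{eq:tail} and $f\le\|g\|^2/(2\mu)$, which is an equality for $\mu\|x\|^2/2$.

(b) Let $h=(Q+1)/2$, and let $\zeta_{(1)}\le\dots\le\zeta_{(M)}$ be the honest noises in one coordinate. The error of the median lies between $\zeta_{(h-B)}$ and $\zeta_{(h)}$. Since $h-B=M+1-h$, these have opposite means, say $-b$ and $b$. The function $\log(\Phi/(1-\Phi))$ has derivative bounded below by a positive constant, and $U=\Phi(\zeta_{(h)}/\sigma)$ has law $\mathrm{Beta}(h,h-B)$. Hence, by symmetry,
\[
b=\tfrac12\E[\zeta_{(h)}-\zeta_{(h-B)}]\le C\sigma\,\E\log\frac U{1-U}=C\sigma\sum_{i=h-B}^{h-1}\frac1i\le C'\alpha\sigma .
\]
The error vector has conditional mean of norm at most $b\sqrt d$ and a bounded second moment. So the conditional mean increment of $f$ is at most $-\frac\eta2\|g_k\|^2+\frac\eta2db^2+O(\eta^2)(1+\|g_k\|^2)$. Summing gives $\limsup\Avg\|g_k\|^2\le db^2$, and hence $D\le db^2/(2\mu)$.
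\end{proof}

\subsection{Recording an Omniscient Attack}

Call a bounded Lipschitz path $x^\circ:[0,\infty)\to\R^d$ \emph{feasible} if $-\dot x^\circ(t)\in Y(g(x^\circ(t)))$ for almost every $t$. On a quadratic, the adversaries can make training follow such a path without observing it, because the honest workers correct the deviations.

\begin{theorem}[Replay]\label{thm:replay}
Let $f(x)=\frac12x^\top Hx$ with $H\succ0$. Let $(x'_k)$ be either an independent run of Algorithm~\ref{alg} under some omniscient attack, or the sequence $x^\circ(k\eta)$ for a feasible path. Then there is a recorded attack under which, from every initial point,
\[
\Avg|f(x_k)-f(x'_k)|\to0 .
\]
\end{theorem}

\begin{proof}
Write $g'_k=g(x'_k)$, and let $-\eta y'_k$ be the conditional mean of $x'_{k+1}-x'_k$ given the past of that sequence. In both cases $y'_k$ is within $O(\eta)$ of $Y(g'_k)$. So we can choose $\lambda_{k,i}\in[0,1]$, depending only on that past, such that
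\[
\phi_{k,i}=\lambda_{k,i}\psi_++(1-\lambda_{k,i})\psi\qquad\text{satisfies}\qquad\phi_{k,i}(g'_{k,i})=y'_{k,i}+O(\eta).
\]
At step $k$ and coordinate $i$, the adversaries all vote $+1$ with probability $\lambda_{k,i}$, and all vote $-1$ otherwise, using a fresh coin. These votes can be drawn in advance. The real mean vote is $y_{k,i}=\phi_{k,i}(g_{k,i})$.

Given the past of both sequences, the mean increment of $\frac12(x_k-x'_k)^\top H(x_k-x'_k)$ is
\[
-\eta\sum_i(g_{k,i}-g'_{k,i})\big(\phi_{k,i}(g_{k,i})-\phi_{k,i}(g'_{k,i})\big)+O(\eta^2)\big(1+\|g_k-g'_k\|\big).
\]
After enlarging $F_0$, both sequences satisfy~\eqref{eq:tail}, so $\Avg\|g_k-g'_k\|$ stays bounded. Every term of the sum over $i$ is nonnegative, and telescoping shows that the time average of this sum tends to zero.

Fix $\delta>0$. Since $\psi$ and $\psi_+$ are continuous and strictly increasing, the sum is bounded below by a positive constant when $f(x'_k)\le F_0+1$ and $\|g_k-g'_k\|_\infty\ge\delta$. With~\eqref{eq:tail}, this gives $\Avg\ind\{\|g_k-g'_k\|_\infty\ge\delta\}\to0$. Finally, $\min\{f,F_0\}$ is a uniformly continuous function of $g$, and~\eqref{eq:tail} controls the remainder.
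\end{proof}

\subsection{The Strongest Damage}

Let $D^*$ be the supremum of the damage over all objectives satisfying Assumption~\ref{a:f}, all initial points and all omniscient attacks. Recall $\Delta$ and $m$ from~\eqref{eq:scales}.

\begin{theorem}[Strongest Damage]\label{thm:main}
For every $\alpha_0<1/2$ and $\varepsilon\in(0,1)$ there are $c,C,\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and all $d,Q,B,\sigma,\mu$ as above,
\[
c\,\Delta\,(1+m)^{1-\frac{2+\varepsilon}{\log_2\kappa}}\ \le\ D^*\ \le\ C\,\Delta\,(1+m)^{1-\frac{2-\varepsilon}{\log_2\kappa}} .
\]
The lower bound is attained by a recorded attack on a quadratic. It holds from every initial point, and with $\liminf$ in place of $\limsup$.
\end{theorem}

\paragraph{Units.} Each half of the proof fixes some $\delta$ and puts $a=C_\delta w$. We replace $f(x)$ by $(\mu/a^2)f(ax/\mu)$, and rescale the noise and the step size accordingly. This divides both $D$ and $\Delta$ by $a^2/\mu$. We may therefore assume
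\begin{equation}\label{eq:units}
\mu=1,\qquad w=1/C_\delta,\qquad \Delta\asymp m,\qquad\psi(u)\ge1-\delta\ \text{ for }u\ge1 .
\end{equation}

\subsubsection{Proof of the Upper Bound}

For $r>0$ define
\[
V_r(x)=\min_{\|s\|_\infty\le1}f(x-rs),\qquad h_r(g)=\max_{\|s\|_\infty\le1}\Big(\ip gs-\frac r2\|s\|^2\Big).
\]
Thus $V_r(x)$ is the least loss reachable from $x$ by moving each coordinate at most $r$. The Huber function $h_r$ is a sum over coordinates, where $h_r(u)=u^2/(2r)$ for $|u|\le r$ and $h_r(u)=|u|-r/2$ otherwise. Both $V_r$ and $h_r$ are nonincreasing in $r$, and $h_r(g)\ge h_r(\|g\|)\ge\|g\|-r/2$.

The function $V_r$ is convex. Its conjugate is the conjugate of $f$ plus $r\|\cdot\|_1$, which is $1/\kappa$-strongly convex. So $V_r$ has a $\kappa$-Lipschitz gradient.

\begin{lemma}[Descent at One Scale]\label{lem:scale}
Under~\eqref{eq:units}, for $g=g(x)$ and $y\in Y(g)$,
\[
\ip{\nabla V_r(x)}y\ \ge\ \sum_i\Big[(2-\delta)\,h_{2\kappa r}(g_i)\,\ind\{|g_i|\ge1\}-h_r(g_i)\Big].
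\]
\end{lemma}

\begin{proof}
Let $s$ attain the minimum in $V_r(x)$, and put $p=g(x-rs)$. Then $\nabla V_r(x)=p$, and optimality gives $\ip ps=\|p\|_1$. Let $e=g-p$. Strong convexity gives $\ip e{rs}\ge r^2\|s\|^2$, and co-coercivity of the gradient gives $\ip e{rs}\ge\|e\|^2/\kappa$. We use the average of these two bounds. For any $z$ with $\|y-z\|_\infty\le1$,
\begin{align*}
\ip py\ \ge\ \ip pz-\|p\|_1&=\ip gz-\ip ez-\ip gs+\ip es\\
&\ge\ip gz-\Big(\ip ez-\frac{\|e\|^2}{2\kappa r}\Big)-\Big(\ip gs-\frac r2\|s\|^2\Big)\\
&\ge\ip gz-\frac{\kappa r}2\|z\|^2-h_r(g).
\end{align*}
Take $z_i=0$ when $|g_i|<1$. When $|g_i|\ge1$ we have $\sign(g_i)y_i\in[1-\delta,1]$, so $z_i=(2-\delta)\sign(g_i)\,t$ is allowed for every $t\in[0,1]$. The best $t$ contributes $(2-\delta)h_{(2-\delta)\kappa r}(g_i)\ge(2-\delta)h_{2\kappa r}(g_i)$.
\end{proof}

The gain in this lemma is almost twice the loss, but it occurs at a scale $2\kappa$ times larger. We exploit this by integrating over the scales with a slowly growing weight.

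\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $\delta\in(0,1/2)$ and let $\kappa\ge2$. Lemma~\ref{lem:resp}(c) gives
\begin{equation}\label{eq:basic}
\ip gy\ge c_1h_1(g)-C_1m\qquad\text{for all }y\in Y(g).
\end{equation}
Suppose first that $m\le1$. Lemma~\ref{lem:drift} with $V=f$ gives $\limsup\Avg h_1(g_k)\le Cm$, and it gives~\eqref{eq:tail} with $F_0\le C$. Since $\min\{f,F_0\}\le\min\{\|g\|^2/2,F_0\}\le Ch_1(g)$, we get $D\le Cm$.

Now let $m>1$, and set
\[
\theta=\frac{\log_2\frac{2-\delta}{1+\delta}}{\log_2(2\kappa)}\in\Big(0,\frac12\Big],\qquad G=m^{1/(1+\theta)},\qquad\nu(dr)=\theta r^{\theta-1}dr .
\]
We claim that for every real $u$,
\begin{equation}\label{eq:int}
\int_1^G\Big[(2-\delta)h_{2\kappa r}(u)\ind\{|u|\ge1\}-h_r(u)\Big]\nu(dr)\ \ge\ \delta G^\theta h_G(u)-4h_1(u).
\end{equation}
If $|u|<1$, the left side is at least $-\frac\theta{1-\theta}h_1(u)\ge-h_1(u)$, and $G^\theta h_G(u)\le h_1(u)$, so~\eqref{eq:int} holds. If $|u|\ge1$, a change of variables gives
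\[
\int_0^G(2-\delta)h_{2\kappa r}(u)\,\nu(dr)=(1+\delta)\int_0^{2\kappa G}h_r(u)\,\nu(dr)\ge\int_0^Gh_r(u)\,\nu(dr)+\delta G^\theta h_G(u).
\]
The part of the first integral over $[0,1]$ is at most $2|u|\le4h_1(u)$. This proves~\eqref{eq:int}.

Let $A=\max\{1,4/c_1\}$ and $V=Af+\int_1^GV_r\,\nu(dr)$. By~\eqref{eq:basic}, Lemma~\ref{lem:scale}, \eqref{eq:int} and $m=G^{1+\theta}$,
\begin{equation}\label{eq:Vdrift}
\ip{\nabla V}y\ \ge\ G^\theta\big(\delta h_G(g)-AC_1G\big).
\end{equation}
The first part of Lemma~\ref{lem:drift} gives $\limsup\Avg h_G(g_k)\le CG$. Moreover,
\[
G^\theta V_G\le V\le(A+1)G^\theta\|g\|^2/2 .
\]
Since $h_G(g)\ge\|g\|-G/2$, the right side of~\eqref{eq:Vdrift} is at least $1$ whenever $V\ge C_2G^{2+\theta}$, for a large constant $C_2$. The second part of Lemma~\ref{lem:drift} then gives $\limsup\Avg V_G\le C_2G^2$.

Strong convexity gives $f\le V_G+G\,h_G(g)$. Therefore
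\[
D\le CG^2=C\,m^{2-2\theta/(1+\theta)} .
\]
Choosing $\delta$ small and then $\kappa_0$ large ensures $2\theta/(1+\theta)\ge(2-\varepsilon)/\log_2\kappa$.
\end{proof}

\subsubsection{Proof of the Lower Bound}

By Theorem~\ref{thm:replay}, it suffices to build a quadratic and a feasible path on which the loss stays high. The basic device is a group of $n$ blocks of coordinates that must climb a slope. Suppose that forces summing to zero put the whole slope on one block, and leave a slight opposite slope on the others. Sign descent then moves one block down and $n-1$ blocks up. By changing which block carries the slope, the group climbs at almost full speed. The forces are supplied by larger groups of the same kind.

\paragraph{Parameters.} Fix a power of two $n\ge16$, and integers $P\ge n^{10}$ and $J\ge1$. Use the units~\eqref{eq:units} with $\delta=n^{-2}$. Put
\[
\Lambda=n^8,\qquad\ell=\frac12-\frac3n,\qquad\beta=\ell nP,\qquad\gamma=\Big(1-\frac5n\Big)\beta\ge3P,\qquad A_j=\gamma^j .
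\]
Let $\psi_0=(\psi+\psi_+)/2$. This function is odd, increasing and Lipschitz. It satisfies $\psi_0(u)\in Y(u)$ for all $u$, and $\psi_0(u)\ge1-n^{-2}$ for $u\ge1$. By Lemma~\ref{lem:resp}(b), there is an integer $N\asymp1/\omega$ such that
\begin{equation}\label{eq:leaf}
[-1/N,1/N]\subset Y(u)\qquad\text{whenever }|u|\le2/N .
\end{equation}
Let $R\in\{-1,1\}^{(n-1)\times n}$ be the Sylvester--Hadamard matrix with its constant row removed. Then $R\one=0$ and $R^\top R=nI-\one\one^\top$, so $R$ has operator norm $\sqrt n$. We write $\mathbf e_i$ for the standard basis vectors of $\R^n$.

\paragraph{The Objective.} Take a complete $(n-1)$-ary tree with leaves at level $0$ and root at level $J$. Let $W_j=nP^{J-j}$. The nodes own disjoint sets of coordinates.
\begin{itemize}
\item A node $v$ at level $j\ge1$ owns $n$ blocks of $P^{J-j}$ coordinates. Let $X_v\in\R^n$ list the block means, and let $z_v$ be the mean of $X_v$.
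\item A leaf $v$ owns $N^2W_0$ coordinates. Let $z_v$ be $N$ times their mean.
\end{itemize}
For an internal node $v$, let $Z_v\in\R^{n-1}$ list the values $z_u$ of its children, and put $S_v=Z_v-\ell RX_v$. Write $s_u$ for the entry of $S_v$ that belongs to the child $u$, and set $s_{\rm root}=0$. Define
\begin{equation}\label{eq:f}
f(x)=\frac12\|x\|^2+\frac\Lambda2\sum_{j=1}^J\ \sum_{v\text{ at level }j}W_{j-1}\|S_v\|^2 .
\end{equation}
The tree uses at most $2nN^2(nP)^J$ coordinates. Any further coordinates appear only in $\|x\|^2$.

For a node at level $j$, the squared norm of its coordinates is at least $W_jz_v^2$. For an internal node it is also at least $W_j\|X_v\|^2/n$. Since $\|S_v\|^2\le2\|Z_v\|^2+2\ell^2n\|X_v\|^2$, the double sum in~\eqref{eq:f} is at most $(2+n^2P/2)\|x\|^2$. Hence
\begin{equation}\label{eq:cond}
I\preceq\nabla^2f\preceq n^{10}P\,I .
\end{equation}

Our path will be constant on each block and on each leaf, and zero on unused coordinates. Each coordinate of a leaf $v$ then has gradient $(z_v+\Lambda s_v)/N$. The gradients in the $n$ blocks of an internal node $v$ form the vector
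\begin{equation}\label{eq:gv}
g_v=X_v+\Lambda s_v\one-\beta\Lambda R^\top S_v .
\end{equation}

\begin{lemma}[Cascade]\label{lem:cascade}
The quadratic~\eqref{eq:f} has a feasible path with $f(x^\circ(t))\ge A_J^2$ for all $t\ge2A_J$.
\end{lemma}

\begin{proof}
Each node $v$ receives a scalar target $\rho_v(t)$. For an internal node, let $\rho_v^\downarrow\in\R^{n-1}$ list the targets of its children, and let $\xi_v=\rho_v\one-X_v$ be its tracking error. All variables start at zero and evolve by three rules.

\emph{Rule 1 (motion).} The root has target $\min\{t/2,A_J\}$. A leaf follows its target exactly: $z_v=\rho_v$. An internal node obeys $\dot X_v=-\psi_0(g_v)$.

\emph{Rule 2 (choice of a block).} A node $v$ at level $j\ge1$ divides time into phases of length $T_j=A_{j-1}/n^5$. At the start of a phase it sets $\varsigma=\sign\ip\one{\xi_v}$ and picks an index $i$ minimizing $\varsigma\xi_{v,i}$. During the phase, its desired value for $S_v$ is
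\[
r_v(t)=-\chi(t)\,\varsigma\,\frac{A_{j-1}}\Lambda\,R\mathbf e_i .
\]
Here $\chi$ rises linearly from $0$ to $1$ during the first $T_j/n^2$ units of time, returns linearly to $0$ during the last $T_j/n^2$, and equals $1$ in between. So $r_v$ is continuous and $\|\dot r_v\|_\infty\le1/n$.

\emph{Rule 3 (targets of the children).} With
\[
\hat g_v=(z_v+\Lambda s_v)\one-\beta\Lambda R^\top r_v,\qquad q_v=\rho_v^\downarrow-\ell RX_v-r_v,
\]
the targets move by
\[
\dot\rho_v^\downarrow=-\ell R\psi_0(\hat g_v)+\dot r_v-\frac{q_v}{n\max\{\|q_v\|,\,2A_{j-1}/\gamma\}} .
\]

The phases and ramps change at a locally finite set of deterministic times. Between these times the equations have globally Lipschitz right sides, so the solution exists for all $t\ge0$.

The vector $R^\top r_v$ is a multiple of $n\mathbf e_i-\one$, so $\hat g_v$ has $n-1$ equal entries. Since $R\one=0$, it follows that $\|R\psi_0(\hat g_v)\|_\infty\le2$. Every target therefore satisfies
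\begin{equation}\label{eq:speed}
|\dot\rho_v|\le2\ell+2/n=1-4/n .
\end{equation}

We claim that for every node $v$ at level $j\ge1$, and at all times,
\begin{equation}\label{eq:inv}
\|\xi_v\|<A_{j-1}/n^2=n^3T_j .
\end{equation}
Suppose not, and let $t^*$ be the first time at which equality holds at some node. The next three steps take place on $[0,t^*]$.

\emph{Step 1: $S_v$ stays close to $r_v$.} Fix $v$ at level $j\ge1$ and drop its index. The non-strict form of~\eqref{eq:inv}, for $v$ and its children, gives
\[
\|X-z\one\|\le\frac{A_{j-1}}{n^2},\qquad\|Z-\rho^\downarrow\|\le\frac{A_{j-1}}{\gamma n^2};
\]
the second norm is zero when $j=1$. Since $S-r=q+Z-\rho^\downarrow$, equation~\eqref{eq:gv} gives
\[
R^\top q=-\frac{g-\hat g}{\beta\Lambda}+\zeta,\qquad\text{where }\ \zeta=\frac{X-z\one}{\beta\Lambda}-R^\top(Z-\rho^\downarrow),\qquad\|\zeta\|\le\frac{2A_{j-1}}{\gamma n^{3/2}} .
\]
Monotonicity gives $\ip{g-\hat g}{\psi_0(g)-\psi_0(\hat g)}\ge0$. So whenever $\|q\|\ge2A_{j-1}/\gamma$,
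\[
\frac12\frac d{dt}\|q\|^2=\ell\,\ip{R^\top q}{\psi_0(g)-\psi_0(\hat g)}-\frac{\|q\|}n\le\sqrt n\,\|\zeta\|-\frac{\|q\|}n\le0 .
\]
Thus $\|q\|\le2A_{j-1}/\gamma$ throughout. As $\gamma\ge3n^{10}$, we obtain
\begin{equation}\label{eq:spring}
\Lambda\|S_v-r_v\|\le3\Lambda A_{j-1}/\gamma\le A_{j-1}/n^2 .
\end{equation}

\emph{Step 2: the slope on each node is bounded.} Let $u$ be a node at level $j<J$, with parent $v$. By~\eqref{eq:spring}, $\Lambda|s_u|\le(1+1/n)A_j$. Since $RX_v=-R\xi_v$, we also have $|z_u|\le|s_u|+\ell\sqrt n\,\|\xi_v\|\le A_j/n$. Hence
\begin{equation}\label{eq:load}
|z_u+\Lambda s_u|\le(1+2/n)A_j .
\end{equation}
This also holds at the root, where $s_u=0$ and $|z_u|\le A_J+\|\xi_u\|$.

\emph{Step 3: each node follows its target.} Consider a phase of a node $v$ at level $j\ge1$, and put $\pi=\varsigma(\one-2\mathbf e_i)$. While $\chi=1$,
\[
g_v=\varsigma\beta A_{j-1}(n\mathbf e_i-\one)+\Big[(z_v+\Lambda s_v)\one+(X_v-z_v\one)-\beta\Lambda R^\top(S_v-r_v)\Big].
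\]
The first term has sign pattern $-\pi$, and its entries have magnitude at least $\beta A_{j-1}$. By~\eqref{eq:spring} and~\eqref{eq:load}, each entry of the bracket has magnitude at most
\[
\big((1+2/n)\gamma+1+\beta/n\big)A_{j-1}\le(\beta-2\beta/n+1)A_{j-1}\le\beta A_{j-1}-1 .
\]
So $\|\dot X_v-\pi\|_\infty\le n^{-2}$ while $\chi=1$. Including the two ramps, the average velocity over a completed phase is within $5/n^2$ of $\pi$ in each entry.

Let $\xi$ and $\xi'$ be the tracking errors at the start and end of a completed phase. Let $\bar\xi\ge0$ be the mean of $\varsigma\xi$, and let $b=\bar\xi-\varsigma\xi_i\ge0$. By the choice of $i$,
\[
\ip\pi\xi=(n-2)\bar\xi+2b,\qquad\|\xi\|_1\le n\bar\xi+2nb\le2n(\bar\xi+b).
\]
Together with~\eqref{eq:speed}, this gives
\[
\frac{\ip\xi{\xi'-\xi}}{T_j}\le(n-4)\bar\xi-\ip\pi\xi+\frac5{n^2}\|\xi\|_1\le-\Big(\frac1n-\frac5{n^2}\Big)\|\xi\|_1\le-\frac{\|\xi\|}{2n}.
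\]
Since $\|\dot\xi_v\|\le2\sqrt n$, we get
\[
\|\xi'\|^2\le\|\xi\|^2-T_j\|\xi\|/n+4nT_j^2 .
\]
If $\|\xi\|\ge4n^2T_j$, the error does not increase over the phase. Otherwise $\|\xi'\|\le(4n^2+2\sqrt n)T_j\le5n^2T_j$. By induction the error is at most $5n^2T_j$ at the start of every phase. It is therefore at most $6n^2T_j<n^3T_j$ on all of $[0,t^*]$. This contradicts the choice of $t^*$ and proves~\eqref{eq:inv}.

All the bounds above now hold for all time, so the path is bounded. Internal coordinates move feasibly because $\psi_0(u)\in Y(u)$. A leaf coordinate has speed at most $1/N$ by~\eqref{eq:speed}, and gradient of magnitude at most $2/N$ by~\eqref{eq:load}. It moves feasibly by~\eqref{eq:leaf}, as do the unused coordinates. Finally, for $t\ge2A_J$ each of the $n$ root coordinates is at least $A_J/2$, so $f\ge nA_J^2/8\ge A_J^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
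Put $\vartheta=2/(1-12/n)$ and $\kappa'=\kappa/n^9$. Choose $n$ large, and then $\kappa_0$ large, so that for all $\kappa\ge\kappa_0$,
\[
\kappa'\ge n^{24}\qquad\text{and}\qquad\frac{2\log_2\vartheta}{\log_2\kappa'}\le\frac{2+\varepsilon}{\log_2\kappa}\le1 .
\]
Let $m'=d/(2nN^2)\asymp m$. If $m'<n^{12}$, we only need damage $c\Delta$. This follows from Theorem~\ref{thm:flip}(a) and Theorem~\ref{thm:replay}, applied to $\|x\|^2/2$.

Otherwise take $J=\lceil\log m'/\log\kappa'\rceil$ and $P=\lfloor(m')^{1/J}/n\rfloor$. Then
\[
n^{12}\le\min\{m',\sqrt{\kappa'}\}\le(m')^{1/J}\le\kappa' .
\]
It follows that $P\ge n^{10}$, that the tree fits in $d$ coordinates, and, by~\eqref{eq:cond}, that $f$ satisfies Assumption~\ref{a:f}. Also $nP\ge(1-1/n)(m')^{1/J}$, so
\[
\gamma=\frac{nP}2\Big(1-\frac6n\Big)\Big(1-\frac5n\Big)\ge\frac{(m')^{1/J}}\vartheta .
\]
Lemma~\ref{lem:cascade} and Theorem~\ref{thm:replay} give a recorded attack with
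\[
\liminf\Avg f\ \ge\ \gamma^{2J}\ \ge\ (m')^2\vartheta^{-2J}\ \ge\ \vartheta^{-2}(m')^{2-(2+\varepsilon)/\log_2\kappa}.
\]
Since $m'\asymp m\asymp\Delta$ and $m'\ge1$, this is the claimed bound.
\end{proof}

We end with four remarks on the theorem.

\paragraph{Large Condition Numbers.} When $\kappa\ge\max\{\kappa_0,1+m\}$, the two bounds agree up to a constant factor:
\[
D^*\asymp\frac{\alpha^2\sigma^2}\mu\Big(d+d^2\min\{1,B^2/Q\}\Big).
\]

\paragraph{A Single Adversary.} For $B=1$ we have $m=d/Q$. For $\kappa$ as in the previous remark, the damage is of order $\sigma^2(d/Q^2+d^2/Q^3)/\mu$. The second term dominates once there are more parameters than workers.

\paragraph{Batch Size.} The damage bounds are proportional to $\sigma^2$, and so inversely proportional to the batch size. A batch size calibrated against sign flipping can therefore be too small by the factor $(1+m)^{1-(2+o(1))/\log_2\kappa}$.

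\paragraph{Other Noise Distributions.} The upper bound uses only parts (a) and (c) of Lemma~\ref{lem:resp}, through the inequality $\sign(g_i)y_i\ge\psi(|g_i|)$ for $g_i\ne0$. For symmetric unimodal noise of variance at most $\sigma^2$, an honest sign is correct with probability at least $\frac12+|u|/(2\sqrt{4\sigma^2+u^2})$~\cite[Lemma 3.6]{MMSE25}. Appendix~\ref{app} applies unchanged with this function in place of $\Phi(u/\sigma)$. The upper bound thus holds for all such noise, if it is independent across workers.

\section{Comparative Analysis}\label{sec:compare}

\subsection{Guarantees for Majority Vote}

The closest work is~\cite{MMSE25}. Its description of the strongest attack is correct for one step, to first order in $\eta$: sign flipping minimizes $\ip gy$ over $Y(g)$. That is all a descent argument needs. Theorems~\ref{thm:flip} and~\ref{thm:main} show that the description fails for a whole run, by an unbounded factor. Our adversary must know the objective in advance, which the definition in~\cite{MMSE25} does not list among its powers. It uses none of the observations that the definition does allow, and a Byzantine worker is free to send any fixed sequence of votes.

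The guarantees of~\cite{BZAA19,AM22,MMSE25} concern the average of $\|g_k\|_1$, with a growing batch size. Paz, Danjou and El Mhamdi~\cite{PDE26} recently proved convergence in that regime for every $B<Q/2$, with no assumption on the attack or on the shape of the noise. They also showed that majority vote has the best one-round robustness coefficient among deterministic binary rules. Tao, Yu and Zhang~\cite{TYZ26} give tight $\ell_1$ rates for signSGD without adversaries.

Our results are consistent with these guarantees, because the $\ell_1$ criterion cannot detect the phenomenon studied here. Indeed, $|u|\le\omega w+\min\{u^2/w,|u|\}/\omega$. Lemmas~\ref{lem:resp}(c) and~\ref{lem:drift} therefore give $\limsup\Avg\|g_k\|_1\le C\alpha\sigma d$ under every attack, and sign flipping already reaches this order. It spreads the gradient evenly over the coordinates, whereas the cascade moves part of it onto very few. Converting an $\ell_1$ bound into a loss bound through $\|g\|\le\|g\|_1$ leads to the scale $d^2$. Theorem~\ref{thm:main} improves on this by a power of $d$ for every fixed $\kappa$, and shows that the improvement is asymptotically the best possible.

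\subsection{Attacks over Time and Sources of the Techniques}

Small perturbations that accumulate over time are known to defeat robust aggregators~\cite{BBG19,KHJ21}, and data poisoning has been studied as an optimal control problem~\cite{MGS23}. The bias bound in Theorem~\ref{thm:flip}(b) is in the spirit of~\cite{YCRB18}, and is included as a benchmark.

Viewing a small-step process as a differential inclusion is classical~\cite{BHS05}. Each stage of the cascade uses the fact that numbers with zero sum can have a majority of one sign. Across workers, this fact is the known source of bias on heterogeneous data~\cite{CCSWH20}; here it is used across coordinates, with identically distributed workers. Integrating $V_r$ against a power of $r$ is borrowed from real interpolation~\cite{BL76}. To our knowledge, the cascade, the resulting Lyapunov function, the replay theorem and the exponent in Theorem~\ref{thm:main} are new.

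\section{Conclusion}\label{sec:conclusion}

On strongly convex objectives, the strongest Byzantine attack on signSGD with majority vote causes a long-run loss of order $d^{2-(2+o(1))/\log_2\kappa}$. Sign flipping causes a loss of order $d$, and no attack exceeds that order if the sign step is replaced by a median step. On quadratics, observing the run gives the adversaries no advantage over planning it. Tests against sign flipping therefore cannot certify the robustness of signSGD.

\paragraph{Limitations.} The hard objective is designed for the attack, and its constants are very large. The theorem establishes a scaling law; we report no experiments and make no claim about typical neural networks. We fix the batch size and let the step size vanish, and we do not treat momentum, weight decay or heterogeneous data. The exponent of $d$ is determined to first order in $1/\log\kappa$. Its exact value at a given $\kappa$ remains open.

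\appendix
\section{Proof of Lemma~\ref{lem:resp}: Response of the Vote}\label{app}

\begin{proof}
For $u\ge0$, let $p(u)=\Phi(u/\sigma)$ and let $S$ be the sum of the honest signs. Then $\E S=M(2p(u)-1)$, its variance is at most $Q$, and $\psi(u)=2\Prob[S>B]-1$. By parity, $|S|\ne B$.

\emph{Part (a).} Put $b=\alpha+\sqrt{2/(\delta Q)}$, so that $b\asymp w/\sigma$.

Suppose $b\le1/4$. By concavity, $p(u)\ge\frac12+b$ once $u\ge C\sigma b$. Since $2M\ge Q$, we then have $\E S\ge B+\sqrt{2Q/\delta}$. Chebyshev's inequality gives $\Prob[S<B]\le\delta/2$.

Suppose $b>1/4$, so that $\sigma\le Cw$. The event $S<B$ requires more than $(1-2\alpha_0)Q/2$ negative honest votes. By Markov's inequality, its probability is at most $2(1-p(u))/(1-2\alpha_0)$. This is at most $\delta/2$ once $u\ge C\sigma$.

\emph{Parts (b) and (c).} Let $t=C_{1/2}$. By (a), $\psi\ge1/2$ on $[tw,\infty)$, so (c) holds there. It remains to consider $[0,tw]$.

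\emph{Case 1: $B\ge8\sqrt Q$.} Here $\omega=1$ and $w=\alpha\sigma$. On $[0,tw]$ we have $u\psi(u)\ge-tw$ and $u\le tw$, which gives (c). Since $p(u)\le\frac12+u/(2\sigma)$, at $u=w/2$ we have $\E S\le B/2$. Chebyshev's inequality gives $\Prob[S>B]\le4Q/B^2\le1/16$, which proves (b).

\emph{Case 2: $B<8\sqrt Q$.} Here $\omega\asymp B/\sqrt Q$ and $w\asymp\sigma/\sqrt Q$. By symmetry at $u=0$, and by differentiating the binomial tail,
\[
-\psi(0)=\Prob_{u=0}\big[|S|<B\big],\qquad\psi'(u)=2Mp'(u)\,\Prob\Big[\mathrm{Bin}(M-1,p(u))=\tfrac{Q-1}2\Big].
\]
The event $|S|<B$ consists of exactly $B$ values of $S$. On $[0,tw]$ we have $p'(u)\asymp1/\sigma$, and $p(u)$ is bounded away from $1$. All the binomial values above lie within $C\sqrt Q$ of the respective means, so each has probability $\asymp Q^{-1/2}$. For large $Q$ this is the de Moivre--Laplace local limit theorem. For the finitely many remaining pairs $(Q,B)$ it follows from positivity and continuity.

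Thus $-\psi(0)\asymp\omega$ and $\psi'\asymp1/w$ on $[0,tw]$, so
\[
-C\omega+cu/w\ \le\ \psi(u)\ \le\ -c\omega+Cu/w\qquad(0\le u\le tw).
\]
The right inequality gives (b). The left one gives (c), because $C\omega u\le cu^2/(2w)+C'\omega^2w$.

Finally, (b) gives $\tau\ge c\omega w$, and (c) at $u=\tau$ gives $\tau\le C\omega w$. Since $\omega w=\alpha\sigma$, we have $\tau\asymp\alpha\sigma$.
\end{proof}

\end{document}
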